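# Designed graphs approximate any continuous dependence of chemotactic efficiency on timescale and interaction strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cells that follow a cue of their own making can settle into many different aggregates, which differ in their benefit to the population. In simulations of a mean field game on a tree, Kato and Kobayashi found higher efficiency under slow cue modulation and just above the onset of aggregation. We show that neither tendency, nor any other, holds on general graphs. We keep their update rules, reward shape and random initial state. Over a compact set of timescale ratios and supercritical interaction strengths, avoiding one exceptional strength, we prescribe any continuous family of efficiency distributions. We then construct a single graph, together with a density scale, that reproduces this family to any desired accuracy. With high probability, the dynamics converge to a stable aggregate close to an exact Nash equilibrium. The graph is large and dense, and both the movement probability per step and the relative cue diffusion are small. The proof locates the final aggregate at the maximum of a filtered version of the initial noise, and designs the graph so that this location encodes both control parameters.

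## I. Introduction

Chemotactic cells gather by secreting an attractant and moving toward it [1]. Where they gather depends on the shape of their habitat: confined bacteria, for instance, collect in small chambers and dead ends [2]. A basic question is which features of the collective outcome belong to the behavior of the cells and which belong to the habitat.

Kato and Kobayashi [3] recently described aggregation as adaptation toward a Nash equilibrium of a stationary mean field game. This assigns to each pattern an efficiency, namely its payoff relative to the social optimum. Their simulations on a tree with 46 vertices show two tendencies. Slowing cue modulation relative to movement can improve efficiency, and efficiency peaks just above the instability of the uniform state. They discuss the first as a possible evolutionary advantage and the second in connection with the criticality hypothesis. We ask whether either observation extends to a law of the model.

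Two difficulties arise. First, the question concerns which of many equilibria is reached. Relative learning rates are known to affect the outcome of mean field learning [4, 5] and to deform basins of attraction in continuous games [6]. These studies do not determine which dependences of welfare on the rates are possible.

Second, efficiency is a property of the final, strongly nonlinear pattern. Pattern formation on graphs is usually analyzed through the Laplacian spectrum [7]. For Keller–Segel models on graphs and graphons, Kim *et al.* [8] obtained instability thresholds, weakly nonlinear expansions and finite-time graph limits. Networks have been designed to have a given spectrum [9], or to reproduce numerically the pattern of another network [10]. Guo and Hwang [11] proved that the fastest linear modes govern a Keller–Segel instability until it reaches a small fixed amplitude. Realization theorems for parabolic equations [12] give very general dynamics, but they adapt the nonlinearity to the target and concern special invariant manifolds.

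Here we keep the form of the nonlinearity fixed and follow random initial states to their limits. We prove that, on a suitable large graph with small steps and weak cue diffusion, the distribution of the final efficiency approximates any prescribed continuous function of the timescale ratio and the interaction strength jointly. The parameters range over a compact supercritical set that avoids one exceptional strength. We know of no earlier result of this kind for chemotactic dynamics or mean field learning.

Three ideas in the proof have clear precedents. The bootstrap over a logarithmically long time follows Ref. [11]. The emergence of a Gaussian field from initial noise parallels the analysis of the Allen–Cahn equation in Ref. [13]. The reduction of weakly connected compartments to ordinary differential equations is classical [14].

## II. Model

### A. Aggregation game and efficiency

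We use the model of Ref. [3]. Agents occupy a connected, unweighted graph with $n$ vertices and Laplacian $L$. Their intrinsic movement policy is $p=I-\varepsilon L$. At population density $\mu$, vertex $s$ offers the reward

$$
r(s;\mu)=A f(\mu(s)/K),\qquad f(x)=\frac{x^a}{1+x^b},\qquad 0<a<b. \tag{1}
$$

We write $x_*$ for the maximizer of $f$ and $f_*=f(x_*)$. An agent that starts from $s_0\sim\mu$ and follows the policy $\pi$ receives

$$
\mathcal J[\pi;\mu]=\mathbb E\sum_{t\ge0}\gamma^t\Big[r(s_t;\mu)-\frac1\beta\log\frac{\pi(s_{t+1}|s_t)}{p(s_{t+1}|s_t)}\Big]. \tag{2}
$$

A Nash equilibrium is a pair $(\hat\pi,\hat\mu)$ such that $\hat\pi$ maximizes $\mathcal J[\cdot;\hat\mu]$ and $\hat\mu\hat\pi=\hat\mu$.

For a cue field $Z$, let $\pi[Z](s'|s)\propto p(s'|s)e^{\gamma Z(s')}$. The policy $\pi[Z^*_\mu]$ is optimal against $\mu$, where $Z^*_\mu$ is the unique solution of the Bellman equation [3]

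$$
Z=\beta r(\cdot;\mu)+\log(pe^{\gamma Z}). \tag{3}
$$

Let $\mathcal J^*$ be the supremum of $\mathcal J[\pi;\mu]$ over pairs with $\mu\pi=\mu$. The *efficiency* of such a pair is $\mathcal J[\pi;\mu]/\mathcal J^*$.

### B. Coupled dynamics and control parameters

The density and the cue evolve by

$$
\begin{aligned}
\mu_{t+1}&=\mu_t\,\pi[Z_t],\\
Z_{t+1}&=Z_t+\alpha\operatorname{diag}(\mu_t)\big[\beta r(\cdot;\mu_t)+\log(pe^{\gamma Z_t})-Z_t\big]-DLZ_t .
\end{aligned}\tag{4}
$$

Initially the cue equals a constant $Z_0$ and $\mu_0(s)\propto1+\xi(s)$. The variables $\xi(s)$ are independent and uniform on $[-\delta,\delta]$.

Put $\rho=1/(nK)$, and let $\lambda_2$ be the smallest positive eigenvalue of $L$. If $\rho<x_*$ and the steps are small, the uniform state loses stability at [3, Prop. 4]

$$
A_c=\frac{1-\gamma+\gamma\varepsilon\lambda_2+n(D/\alpha)\lambda_2}{\beta\gamma\,\rho f'(\rho)\,(2-\varepsilon\lambda_2)}. \tag{5}
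$$

As in the simulations of Ref. [3], we hold $D/\alpha$ fixed and vary

$$
\theta=\alpha/\varepsilon,\qquad k=A/A_c .
$$

Changing $\theta$ changes neither the game nor its equilibria.

## III. Realization of prescribed efficiencies

### A. One graph reproduces a whole family of efficiency distributions

The results of Ref. [3] are reported as histograms of efficiency across trials. We therefore prescribe an entire distribution at each parameter value. Distances between distributions are measured in the Wasserstein-1 metric.

**Theorem 1.** *Fix $\beta>0$, $0<\gamma<1$, $0<a<b$, $0<\delta<1$ and $Z_0\ge0$. Let $\Omega$ be a compact subset of*

$$
\{(\theta,k):\ \theta>0,\ k>1,\ k\ne k_0\},\qquad k_0=\frac{2a\gamma Z_0}{1+a}.
$$

*Let $(P_{\theta,k})_{(\theta,k)\in\Omega}$ be a continuous family of probability distributions on $[0,1]$, and let $0<\eta<1$.*

*Then there exist a connected graph and numbers $K>0$, $d\in(0,\eta)$ and $\varepsilon_0>0$ with the following property. For every $0<\varepsilon<\varepsilon_0$ and $(\theta,k)\in\Omega$, run Eq. (4) with $\alpha=\theta\varepsilon$, $D=d\alpha$ and $A=kA_c$. There is an event of probability at least $1-\eta$ such that:*

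1. *On this event, $(\mu_t,Z_t)$ converges to a stationary state $(\mu_\infty,Z_\infty)$ that is linearly stable under mass-conserving perturbations. One clique holds at least a fraction $1-\eta$ of $\mu_\infty$.*
2. *On this event, some exact Nash equilibrium $(\hat\pi,\hat\mu)$ satisfies*
$$
n\|\mu_\infty-\hat\mu\|_\infty+\|Z_\infty-Z^*_{\hat\mu}\|_\infty\le\eta .
$$
3. *Conditionally on this event, the distribution of the efficiency of $(\pi[Z_\infty],\mu_\infty)$ is within $\eta$ of $P_{\theta,k}$.*

The noise amplitude $\delta$ need not be small. The excluded value $k_0$ is where, in the dilute limit, initial cue production is insensitive to density to first order. The proof is given in the Supplement.

### B. Neither slow modulation nor proximity to the transition ensures efficiency

Applying Theorem 1 to point masses, with a smaller $\eta$, and using Markov's inequality gives the following.

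**Corollary 1.** *In the setting of Theorem 1, let $\mathcal E:\Omega\to[0,1]$ be continuous. The graph, $K$, $d$ and $\varepsilon_0$ can be chosen so that, for each $\varepsilon<\varepsilon_0$ and $(\theta,k)\in\Omega$, the final efficiency is within $\eta$ of $\mathcal E(\theta,k)$ with probability at least $1-\eta$.*

Reference [3] uses $\beta=1$, $\gamma=0.8$, $a=2$, $b=10$, $\delta=0.1$ and $Z_0=10$, and compares $\theta=0.1$ with $\theta=10$. Here $k_0=32/3$, so $\Omega=[0.1,10]\times[1.05,10]$ is admissible. Each of the following therefore occurs on some graph, with probability at least $0.99$ at each parameter value.

- For every $k$, efficiency is below 1% at $\theta=0.1$ and above 99% at $\theta=10$. On another graph the opposite holds.
- For every $\theta$, efficiency is below 1% at $k=1.05$ and above 99% at $k=10$.
- On any given finite grid in $\Omega$, efficiency alternates between below 1% and above 99% like a checkerboard.

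In all these cases the population forms a single aggregate, so coherence does not imply efficiency either.

### C. The aggregate forms at the maximum of filtered noise

The graph consists of large cliques, which we call *chambers*, joined by $O(\log n)$ edges. The proof has three parts.

First, averaging within chambers reduces the initial noise to size $n^{-1/2}$. The instability needs a time of order $\log n$ to amplify it. During that time, cue diffusion suppresses modes with a large eigenvalue $\lambda$, and the lag of movement suppresses those with a small one. The net effect is the filter

$$
H(\lambda)=\frac1\lambda\exp\Big[-\tau\Big(\frac{\lambda}{k-1}+\frac{(1-\gamma)\theta k}{\lambda}\Big)\Big],\qquad H(0)=0. \tag{6}
$$

Here $\lambda$ is an eigenvalue of the network of chambers, and $\tau$ is a design constant.

Second, when the population is dilute, the chamber with the largest filtered noise absorbs almost all agents. Its volume fixes the final density, and hence the efficiency.

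Third, the location of this maximum can encode both parameters. The peak of $H$ reveals only the combination $\theta k(k-1)$, and we use it to select a group of chambers. The exponential tail of $H$ reveals $k$, and we use it to select a chamber within the group.

## IV. Summary and Discussion

We have shown that, within the parameter range of Theorem 1, cue-mediated adaptation can approximate every continuous family of efficiency distributions. This does not contradict the simulations of Ref. [3], which concern one particular tree. It shows that a theorem explaining them must use properties of that environment or parameter regime.

### A. Scope of the construction

The graphs are extremely large, and we give no useful bound on their size. The population is dilute, and $K$, $D/\alpha$ and $\varepsilon_0$ depend on the target.

The theorem covers both $\alpha<\varepsilon$ and $\alpha>\varepsilon$. However, the actual modulation rate at a vertex is $\alpha\mu(s)$. On our graphs, exchange between chambers is faster than this rate by a factor of order $\log n$ throughout $\Omega$. The dependence on $\theta$ comes from small differences in growth rate that accumulate over a long time.

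### B. Restricted environments

The construction uses large degrees and many cycles. We do not know whether Theorem 1 holds for trees or for graphs of bounded degree. A general advantage of slow modulation or of criticality remains possible in such classes.

---

## Supplement A: Construction of the chamber network

Throughout the Supplement, $\omega=(1-\gamma)\theta$ and $\|\cdot\|$ is the maximum norm. This section constructs a finite weighted network. Section B turns it into a graph and analyzes the dynamics in the limit of small steps. Section C returns to Eq. (4).

### a. Chamber networks and filtered noise

A *chamber network* is a finite set with volumes $w_i>0$ and symmetric conductances $\kappa_{ij}\ge0$. Its Laplacian

$$
(\mathcal L\phi)_i=\frac1{w_i}\sum_j\kappa_{ij}(\phi_i-\phi_j)
$$

is self-adjoint for the inner product with weights $w_i$. Means over chambers are taken with these weights.

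For a vector $\zeta$, define

$$
\Phi(\zeta)=H(\mathcal L)(\zeta/\sqrt w),
$$

where the division is componentwise. When $\zeta$ is standard Gaussian, we call $\zeta/\sqrt w$ *white noise*.

### b. Placement of the maximum

**Proposition 1** (Design). *Given $\Omega$, $(P_{\theta,k})$ and $\eta$, there exist $\tau,R,m_0>0$ and a connected chamber network with the following properties.*

*Only the volume $w_0$ of one chamber, the reservoir, is left free. Certain other chambers, the tips, carry numbers $e_i\in(0,1)$ with*

$$
w_i<\tfrac12,\qquad f\big(x_*/(2w_i)\big)=e_if_*. \tag{S1}
$$

*For all large $w_0$ and all $(\theta,k)\in\Omega$, a standard Gaussian $\zeta$ satisfies*

$$
\|\zeta\|\le R,\qquad \Phi_i(\zeta)\ge\max_{j\ne i}\Phi_j(\zeta)+m_0\quad\text{for some tip }i, \tag{S2}
$$

*with probability at least $1-\eta$. Conditionally on (S2), the distribution of $e_i$ is within $\eta$ of $P_{\theta,k}$. The nonzero eigenvalues of $\mathcal L$ stay in a compact subset of $(0,\infty)$ as $w_0\to\infty$.*

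*Proof.* Put $q_1=\sqrt{\omega k(k-1)}$, $q_2=\sqrt{k-1}$ and $\tau'=\tau/(k-1)$. Then

$$
H(\lambda)=\lambda^{-1}\exp[-\tau'(\lambda+q_1^2/\lambda)].
$$

The pair $(q_1,q_2)$ determines $(\theta,k)$. We may thus regard $\Omega$ as a compact subset of a square $[q_-,q_+]^2$ with $q_->0$.

Fix a large integer $J$. Choose $\eta'>0$ so that $P$ changes by at most $1/J$ between points of $\Omega$ at distance at most $2\eta'$. Choose a finite grid $\Gamma\subset[q_-,q_+]$ such that every $q\in[q_-,q_+]$ has some $\ell\in\Gamma$ with $(\ell-q)^2/\ell\le\eta'^2/(2q_+)$.

For each $(\ell_1,\ell_2)\in\Gamma^2$, take a nearest point of $\Omega$. Using quantiles, choose numbers $e(\ell_1,\ell_2,m)\in(0,1)$, $1\le m\le J$, whose empirical distribution is within $2/J$ of $P$ at that point. If $|\ell_1-q_1|<\eta'$ and $|\ell_2-q_2|<\eta'$, this empirical distribution is within $3/J$ of $P_{\theta,k}$.

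*A Gaussian race.* Given $q\in[q_-,q_+]$, take for each label $\ell\in\Gamma$ a set of $J$ independent centered Gaussians with standard deviation $\exp[-\tau'(\ell+q^2/\ell)]$. We have $\ell+q^2/\ell=2q+(\ell-q)^2/\ell$. Labels with $|\ell-q|\ge\eta'$ therefore have a standard deviation at most $\exp[-\tau'\eta'^2/(2q_+)]$ times the largest one.

Fix $\tau$ so large that, uniformly in $q$ and $k$, the following holds with probability at least $1-2^{1-J}$: the largest variable is positive and its label is within $\eta'$ of $q$. Require the same when the standard deviations carry an extra factor $1/\ell$.

We now send four parameters to infinity, one after another. At each step, the stated conclusion holds eventually for almost every $\zeta$, even when $(\theta,k)$ varies along a convergent sequence. By Fatou's lemma and compactness, the parameter can be fixed so that the conclusion fails with probability at most $1/J$ throughout $\Omega$.

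*Step 1: a star that detects $q_2$.* Take a central chamber and, for every $\ell_2\in\Gamma$, $J$ arms of volume $e^{2\tau/\ell_2}$. Join each such arm to the center with conductance $\ell_2e^{2\tau/\ell_2}$. Let $\mathcal L_\star$ be the Laplacian, and let $\Psi^\star$ be $e^{-\tau'\mathcal L_\star}$ applied to white noise.

As the central volume tends to infinity, the symmetric matrix $w^{1/2}\mathcal L_\star w^{-1/2}$ tends to a diagonal one, with entry $0$ at the center and $\ell_2$ on an arm. Hence $\Psi^\star$ tends to zero at the center. On the arms it tends to independent Gaussians with standard deviations

$$
e^{-\tau'\ell_2}e^{-\tau/\ell_2}=\exp[-\tau'(\ell_2+q_2^2/\ell_2)].
$$

This is the race with $q=q_2$. If its winner is positive, the corresponding arm is eventually the unique maximizer of $\Psi^\star$. Fix the central volume, and let $V$ be the total volume of the star.

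*Step 2: tips.* For each $(\ell_1,m)\in\Gamma\times\{1,\dots,J\}$, take a copy of the star, called a *module*. Split each arm with label $\ell_2$ into a body and a tip. The tip carries the number $e(\ell_1,\ell_2,m)$ and has the volume determined by (S1). This is possible because $f$ decreases from $f_*$ to $0$ on $[x_*,\infty)$ and arms have volume greater than one. The body keeps the link to the center and is joined to the tip with conductance $\nu'$.

Let $\mathcal L'$ be the Laplacian of the module, and let $\Psi$ be $e^{-\tau'\mathcal L'}$ applied to its white noise. As $\nu'\to\infty$, the resolvent of $\mathcal L'$ converges to that of $\mathcal L_\star$ composed with averaging over each arm. This averaging maps white noise to white noise. Applying the convergence to the functions $e^{-\tau'x}$ and $xe^{-\tau'x}$ gives

$$
\Psi\to\Psi^\star,\qquad \mathcal L'\Psi\to\mathcal L_\star\Psi^\star .
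$$

At an arm that uniquely maximizes $\Psi^\star$, we have $\mathcal L_\star\Psi^\star>0$. Since

$$
(\mathcal L'\Psi)_{\rm tip}=\frac{\nu'}{w_{\rm tip}}(\Psi_{\rm tip}-\Psi_{\rm body}),
$$

the tip of that arm is eventually the unique maximizer of $\Psi$. Fix $\nu'$ for all modules at once.

*Step 3: modules that detect $q_1$.* Within each module, add conductance $\nu w_iw_j/V$ between every pair of chambers. Join each chamber $i$ of module $(\ell_1,m)$ to the reservoir with conductance $\ell_1w_i$.

First consider the operator obtained by holding the reservoir value at zero. On module $(\ell_1,m)$, it acts as $\ell_1$ on constants and as $\ell_1+\nu+\mathcal L'$ on vectors of mean zero. As $\nu\to\infty$, we have $H(\ell_1+\nu+x)/H(\ell_1+\nu)\to e^{-\tau'x}$. The filtered noise on the module is therefore

$$
H(\ell_1)\,\bar\Psi+H(\ell_1+\nu)\,[\Psi-\bar\Psi+o(1)], \tag{S3}
$$

where $\bar\Psi$ is the module mean of $\Psi$, which equals the module mean of the white noise.

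The means $\bar\Psi$ are independent Gaussians with the same variance $1/V$. Up to a common factor, the first terms in (S3) thus form the race with $q=q_1$ and the extra factor $1/\ell$. Since $H(\ell_1+\nu)\to0$, a positive winner of this race eventually contains the unique maximizer of the field, reservoir included. Within that module, the maximizer is that of $\Psi$. Fix $\nu$.

By the same compactness argument, choose $R$ large and $m_0$ small. Up to a further probability $1/J$, we then have $\|\zeta\|\le R$, and the maximizer leads by more than $2m_0$.

*Step 4: a finite reservoir.* As $w_0\to\infty$, the matrix $w^{1/2}\mathcal Lw^{-1/2}$ tends to the direct sum of $0$ and the symmetrized, positive definite operator of Step 3. This proves the assertion on eigenvalues. Since $H$ is continuous on $[0,\infty)$, the field $\Phi$ tends to that of Step 3, uniformly on $\Omega$ and on $\|\zeta\|\le R$. Hence (S2) has probability $1-O(1/J)$.

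It remains to identify the distribution of $e_i$. The maximizing arm of $\Psi^\star$ in a module depends only on the mean-zero part of its noise. It is therefore independent of all the means $\bar\Psi$, and it has the same distribution in every module. By exchangeability, the copy index $m$ of the winning module is uniform, and it is independent of the winning labels $(\ell_1,\ell_2)$.

Outside an event of probability $O(1/J)$, these labels are within $\eta'$ of $(q_1,q_2)$ and $e_i=e(\ell_1,\ell_2,m)$. The distribution of $e_i$ is thus within $O(1/J)$ of $P_{\theta,k}$, with an absolute implied constant. Taking $J$ large completes the proof. ∎

## Supplement B: Analysis of the coupled dynamics

### a. The graph and the limit of small steps

Take the network of Proposition 1, and let $W=\sum_iw_i$. For large $n$, set

$$
\Lambda=\frac{\log n}{2\tau},\qquad \rho=\frac{x_*}{2W},\qquad K=\frac1{n\rho},\qquad d=\frac{1-\gamma}{\Lambda^2}.
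$$

Replace chamber $i$ by a clique with $n_i=nw_i/W+O(1)$ vertices, where $\sum_in_i=n$. Join cliques $i$ and $j$ by $\lceil\Lambda\kappa_{ij}/W\rceil$ edges. Choose all these connecting edges to have distinct endpoints.

Introduce the variables

$$
u=n\mu,\qquad y=2\gamma Z,\qquad g(u)=\frac{2\gamma\beta A}{1-\gamma}f(\rho u).
$$

Put $h=\alpha(1-\gamma)/n$ and $N_s=1+\varepsilon\sum_{s'\sim s}(e^{(y_{s'}-y_s)/2}-1)$. Equation (4) becomes

$$
\begin{aligned}
u_s^+-u_s&=\varepsilon\sum_{s'\sim s}\Big[\frac{u_{s'}e^{(y_s-y_{s'})/2}}{N_{s'}}-\frac{u_se^{(y_{s'}-y_s)/2}}{N_s}\Big],\\
y_s^+-y_s&=h\,u_s\Big[g(u_s)-y_s+\frac{2\gamma}{1-\gamma}\log N_s\Big]-D(Ly)_s .
\end{aligned}\tag{S4}
$$

Divide by $h$ and let $\varepsilon\to0$ with $n$ fixed. The right-hand sides converge, locally in $C^1$ on $\{u>0\}$, to the vector field of

$$
\begin{aligned}
\omega\dot u_s&=n\sum_{s'\sim s}\big[u_{s'}e^{(y_s-y_{s'})/2}-u_se^{(y_{s'}-y_s)/2}\big],\\
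\dot y_s&=u_s[g(u_s)-y_s]-n\Lambda^{-2}(Ly)_s .
\end{aligned}\tag{S5}
$$

In this limit, Eq. (5) gives $g'(1)=k(1+n\lambda_2/\Lambda^2)$. Testing $L$ on the centered indicator of a clique shows that $\lambda_2=O(\Lambda/n)$. Hence $g'(1)=k+O(1/\Lambda)$.

To lighten notation at finite $n$, we write $k$ for $g'(1)$, $w_i$ for $Wn_i/n$, and $\kappa_{ij}$ for $W/\Lambda$ times the number of connecting edges. These converge to their nominal values. The field $\Phi$ and the vector field $F$ below depend continuously on them, so the change only adds $o(1)$ terms to our conclusions. With this convention,

$$
g(u)=\frac{k\,f(\rho u)}{\rho f'(\rho)}.
$$

As $W\to\infty$, $g$ tends to $(k/a)u^a$, locally in $C^2$ on $(0,\infty)$.

Unless stated otherwise, positive constants $c,C$ may depend on $W$, but not on $n$, $\xi$ or $(\theta,k)$. The symbol $o(1)$ refers to $n\to\infty$.

### b. Reduction to chamber averages

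Let $U_i$ and $Y_i$ be the averages of $u$ and $y$ over clique $i$. Define

$$
\bar U_i(Y)=\frac{We^{Y_i}}{\sum_jw_je^{Y_j}},\qquad G_i(Y)=g(\bar U_i(Y)),\qquad F_i(Y)=\bar U_i(Y)\,[G_i(Y)-Y_i].
$$

The normalized initial noise is

$$
\zeta^n_i=\pm\frac1\delta\sqrt{\frac3{n_i}}\sum_{s\in i}\xi(s),
$$

with the sign of $k-k_0$.

**Proposition 2** (Reduction). *For large $n$, the solution of (S5) satisfies $0<u\le C$, $0\le y\le C$, $\dot U=O(\Lambda)$ and $\dot Y=O(1)$. For $t\ge t_0:=1/n$, the fields $u$ and $y$ differ from their chamber averages by $O(1/n)$, and*

$$
\begin{aligned}
\omega\dot U_i&=\frac\Lambda{w_i}\sum_j\kappa_{ij}\big[U_je^{(Y_i-Y_j)/2}-U_ie^{(Y_j-Y_i)/2}\big]+O(\Lambda/n),\\
\dot Y_i&=U_i[g(U_i)-Y_i]-\Lambda^{-1}(\mathcal LY)_i+O(1/n).
\end{aligned}\tag{S6}
$$

*If $\|\zeta^n\|\le R$, then for $t\ge t_0$ we also have*

$$
U=\bar U(Y)+O(1/\Lambda),\qquad \dot Y=F(Y)+O(1/\Lambda). \tag{S7}
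$$

*Proof.* Positivity of $u$ is preserved, and the maximum principle gives $0\le y\le\max(2\gamma Z_0,\sup g)$. Conservation of mass gives $U_i\le n/n_i$. Consider a time interval starting at zero on which

$$
\|u\|\le\max_i\frac n{n_i}+2\,\frac{1+\delta}{1-\delta}+1 .
$$

Fluxes inside a clique cancel in its averages, so $\dot U=O(\Lambda)$ and $\dot Y=O(1)$.

For $s$ in clique $i$, put $\tilde y_s=y_s-Y_i$ and $\tilde u_s=u_s-U_i$. Since $s$ has at most one neighbor outside its clique,

$$
\dot{\tilde y}_s=-nn_i\Lambda^{-2}\tilde y_s+O(n\Lambda^{-2}).
$$

As $\tilde y(0)=0$, it follows that $\tilde y=O(1/n)$. The exponentials on edges inside a clique are then $1+O(1/n)$. Hence $\omega\dot{\tilde u}_s=-nn_i\tilde u_s+O(n)$, and

$$
\tilde u_s(t)=\tilde u_s(0)e^{-nn_it/\omega}+O(1/n).
$$

This improves the assumed bound on $u$, which therefore holds for all time. Averaging (S5) now gives (S6), because $ug(u)$ is Lipschitz on bounded subsets of $[0,\infty)$.

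The first equation of (S6) reads $\dot U=-\Lambda\mathcal Q(Y)U+O(\Lambda/n)$, where

$$
(\mathcal QS)_i=\frac1{\omega w_i}\sum_j\kappa_{ij}\sqrt{\bar U_i\bar U_j}\Big(\frac{S_i}{\bar U_i}-\frac{S_j}{\bar U_j}\Big).
$$

Note that $\mathcal Q(Y)\bar U(Y)=0$. Put $\langle S,S'\rangle_Y=\sum_iw_iS_iS_i'/\bar U_i$. Since the network is connected and $Y$ is bounded,

$$
\langle S,\mathcal QS\rangle_Y\ge c\|S\|_Y^2\qquad\text{for all }S\text{ of mean zero}. \tag{S8}
$$

For $S=U-\bar U(Y)$, the bound $\dot Y=O(1)$ gives $\frac{d}{dt}\|S\|_Y\le-c\Lambda\|S\|_Y+C$. If $\|\zeta^n\|\le R$, then $S(t_0)=O(n^{-1/2})$, and (S7) follows. ∎

### c. Departure from the uniform state

**Proposition 3** (Filtered noise). *There exist $C_1,\chi_1>0$, independent of $W$, such that the following holds for all large $W$ and all $0<\chi_0\le\chi_1$. There is a time $T=T(n,\theta,k)$ at which*

$$
\|Y(T)-g(1)\mathbf 1-\chi_0\Phi(\zeta^n)\|\le C_1\chi_0^2+o(1),
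$$

*uniformly on $\Omega$ and on $\|\zeta^n\|\le R$.*

*Proof.* In this proof, $c$ and $C$ are independent of $W$, whereas $C_W$ may depend on it. This is possible for three reasons. The function $g$ converges near $1$ as $W\to\infty$. The entries of $\mathcal L$ stay bounded, and its nonzero eigenvalues stay in a compact subset of $(0,\infty)$. Finally, a vector $\phi$ of mean zero has $|\phi_0|\le C\|\phi\|/w_0$, so the weighted and maximum norms are uniformly equivalent on such vectors.

Put $\Delta=g(1)-2\gamma Z_0$. The uniform solution is $U=1$, $Y=g(1)-\Delta e^{-t}$. By (S6), for $t\ge t_0$ the deviation $X=(v,z)$ from it satisfies

$$
\begin{aligned}
\omega\dot v&=-\Lambda\mathcal L(v-z)+\Lambda\mathcal N_1,\\
\dot z&=(k+\Delta e^{-t})v-z-\Lambda^{-1}\mathcal Lz+\mathcal N_2 .
\end{aligned}\tag{S9}
$$

Here $v$ and $\mathcal N_1$ have mean zero, and $\|\mathcal N_{1,2}\|\le C\|X\|^2+C_W/n$ while $X$ is small. As $W\to\infty$,

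$$
k+\Delta\to(1+1/a)(k-k_0),
$$

which is bounded away from zero on $\Omega$.

*Linear propagation.* The constant mode of $z$ decays. For an eigenvalue $\lambda>0$ of $\mathcal L$, put $t_\lambda=\omega/(\Lambda\lambda)$. Without the term $\Delta e^{-t}$, this mode evolves by

$$
B=\begin{pmatrix}-1/t_\lambda&1/t_\lambda\\ k&-1-\lambda/\Lambda\end{pmatrix}.
$$

The eigenvalues solve $(1+t_\lambda\sigma)(\sigma+1+\lambda/\Lambda)=k$. One is $-1/t_\lambda+O(1)$. The other is

$$
\sigma=k-1-\frac1\Lambda\Big(\lambda+\frac{\omega k(k-1)}\lambda\Big)+O(\Lambda^{-2}). \tag{S10}
$$

Its right and left eigenvectors are $(1,1)+O(1/\Lambda)$ and $(0,1)+O(1/\Lambda)$. Thus $e^{-\sigma t}e^{Bt}$ is bounded, and it maps $(0,1)$ to $(1,1)+O(\Lambda^{-1}+e^{-c\Lambda t})$.

Let $\mathcal U(t,t')$ be the propagator with the integrable term $\Delta e^{-t}$ restored. Duhamel's formula and Gronwall's inequality give

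$$
\mathcal U(t,t')\binom01=e^{\sigma(t-t')}\Big[e^{\Delta(e^{-t'}-e^{-t})}\binom11+O\big(\Lambda^{-1}+e^{-c\Lambda(t-t')}\big)\Big]. \tag{S11}
$$

For initial data $(1,0)$, subtracting $e^{-(t-t')/t_\lambda}$ from $v$ gives the exact identity

$$
\mathcal U(t,t')\binom10=e^{-(t-t')/t_\lambda}\binom10+\int_{t'}^t(k+\Delta e^{-s})\,e^{-(s-t')/t_\lambda}\,\mathcal U(t,s)\binom01\,ds. \tag{S12}
$$

Since $0<\sigma<k-1$, the norm of (S12) is at most $e^{-c\Lambda(t-t')}+C\Lambda^{-1}e^{(k-1)(t-t')}$. Moreover, for $t'=0$ and $t,\Lambda\to\infty$, Eqs. (S11) and (S12) give

$$
\mathcal U(t,0)\binom10=t_\lambda(k+\Delta)e^{\Delta}e^{\sigma t}\Big[\binom11+o(1)\Big]. \tag{S13}
$$

*The linear solution.* Define

$$
\chi(t)=\frac\omega\Lambda\,|k+\Delta|\,e^\Delta\,\delta\sqrt{\frac W{3n}}\;e^{(k-1)t},
$$

and choose $T$ so that $\chi(T)=\chi_0$. Then $T/\Lambda\to\tau/(k-1)$. By (S10),

$$
\lambda^{-1}e^{(\sigma-k+1)T}=H(\lambda)+o(1).
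$$

Initially $z=0$, and $v$ is $\pm\delta\sqrt{W/(3n)}\,(1+o(1))$ times the mean-zero part of $\zeta^n/\sqrt w$. By (S12) and (S13), the linear solution $X^{\rm lin}$ with these data satisfies

$$
\|X^{\rm lin}(t)\|\le C_Wn^{-1/2}+C\chi(t),\qquad z^{\rm lin}(T)=\chi_0\Phi(\zeta^n)+o(1).
$$

*The nonlinear error.* At $t_0$ we have $\|X-X^{\rm lin}\|\le C_W\Lambda/n$. As long as $t\le T$ and $\|X-X^{\rm lin}\|\le\chi$, Duhamel's formula for (S9) gives

$$
\begin{aligned}
\|X-X^{\rm lin}\|(t)&\le C_W\frac\Lambda ne^{(k-1)t}+C\int_{t_0}^t\big[\Lambda e^{-c\Lambda(t-s)}+e^{(k-1)(t-s)}\big]\Big[\chi(s)^2+\frac{C_W}n\Big]ds\\
&\le\chi(t)\big[C_1\chi(t)+C_W\Lambda^2n^{-1/2}\big].
\end{aligned}
$$

For small $\chi_1$ and large $n$, this improves the assumed bound. It therefore holds up to time $T$. Since $\Delta e^{-T}\to0$, the claim follows. ∎

### d. Concentration in the leading chamber

**Proposition 4** (The leading tip absorbs the population). *Fix $m_1>0$. For all large $W$, uniformly in $k$, the following holds for every tip $i$. The equation $\dot Y=F(Y)$ has a stationary point $Y^{(i)}$ that attracts every $Y\ge0$ with*

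$$
\|Y-g(1)\mathbf 1\|\le\frac{k-1}2,\qquad Y_i\ge\max_{j\ne i}Y_j+m_1 . \tag{S14}
$$

*At $Y^{(i)}$, the Jacobian of $G$ satisfies $\|G'\|\le1/2$, and $\bar U_jg'(\bar U_j)\le1/2$ for all $j$. The fraction $w_i\bar U_i/W$ tends to $1$ as $W\to\infty$.*

*Proof.* Constants in this proof are independent of $W$. All densities satisfy $\bar U_j\le W/w_j$, so $\rho\bar U_j$ is bounded. On this range,

$$
cu^a\le g(u)\le Cu^a,\qquad |ug'(u)|\le b\,g(u).
$$

Orbits starting from $Y\ge0$ stay nonnegative and bounded.

*A trapping region.* For fixed $M\ge1$, let

$$
\mathcal R_M=\{Y_i\ge2\log W,\quad 0\le Y_j\le M\ \text{ for }j\ne i\}.
$$

There $\bar U_j\le e^M/(w_iW)$ for $j\ne i$, and hence $\bar U_i\ge W$ for large $W$. Consequently $G_j\le1/2$ and $G_i\ge cW^a$. Since each coordinate of $Y$ moves toward the corresponding coordinate of $G$, orbits in $\mathcal R_M$ stay there and enter the invariant convex set

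$$
\mathcal R'=\{Y_i\ge cW^a/2,\quad 0\le Y_j\le1\ \text{ for }j\ne i\}.
$$

The map $G$ sends $\mathcal R'$ into itself. Row $j$ of $G'$ has absolute sum

$$
2|\bar U_jg'(\bar U_j)|\,(1-w_j\bar U_j/W).
$$

On $\mathcal R'$, the densities $\bar U_j$ with $j\ne i$ are exponentially small in $W^a$, and so is $1-w_i\bar U_i/W$. Thus $\|G'\|\le1/2$, and $G$ has a unique fixed point $Y^{(i)}$ in $\mathcal R'$. Along orbits in $\mathcal R'$, the distance $\|Y-Y^{(i)}\|$ decays at rate at least $\frac12\min_j\bar U_j$.

At the fixed point, $\rho\bar U_i\to x_*/(2w_i)>x_*$, so $g'(\bar U_i)<0$. This proves all assertions except attraction from (S14).

*The limit $W=\infty$.* Suppose attraction fails along a sequence $W\to\infty$. Pass to a subsequence on which $i$ is fixed and both $k$ and the initial data converge. The vector fields converge locally to the one with $\bar U_j=e^{Y_j-Y_0}$ and $g(u)=(k/a)u^a$.

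In the limit, $\dot Y_0=g(1)-Y_0$, so $|g(1)-Y_0|\le(k-1)/2$ for all time. Each difference $z_j=Y_j-Y_0$ solves

$$
\dot z=Q(z,t):=e^z[g(e^z)-Y_0-z]-[g(1)-Y_0].
$$

We have $Q(0,t)=0$. For $z\ge0$,

$$
\partial_zQ=e^z\big[(g(e^z)-g(1)-z)+(ke^{az}-1)+(g(1)-Y_0)\big]\ge\frac{k-1}2 .
$$

Also $Q\sim(k/a)e^{(1+a)z}$ as $z\to\infty$, uniformly in $t$. Since $z_i(0)\ge m_1$, the function $z_i$ diverges at a finite time $t_*$, with

$$
e^{-(1+a)z_i}\sim(1+a)(k/a)(t_*-t).
$$

If $z_j(0)\le0$, then $z_j$ stays nonpositive. For any other $j\ne i$, the function $z_j$ increases, and $z_i-z_j\ge m_1$ because $Q$ is increasing in $z$. Such a $z_j$ cannot also diverge at $t_*$, since the same asymptotic formula would force $z_i-z_j\to0$. Hence there is an $M$ with $Y_j\le M-2$ on $[0,t_*)$ for all $j\ne i$.

*Entry into the trapping region.* It follows that, for any fixed $M'$ and all large $W$ in the sequence, the orbit reaches a point with $Y_i\ge M'$ and $Y_j\le M-1$ for $j\ne i$.

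As long as these $Y_j$ remain at most $M$, we have $\bar U_j\le e^M$ and $\dot Y_j\le C_M$. If in addition $Y_i\le2\log W$, then

$$
\bar U_i\ge\frac{We^{Y_i}}{w_ie^{Y_i}+We^M}\ge\frac{e^{Y_i/2}}{w_i+e^M}.
$$

For $M'$ large in terms of $M$, this gives

$$
\dot Y_i\ge\bar U_i(c\bar U_i^a-Y_i)\ge e^{Y_i/2}\qquad\text{whenever }Y_i\ge M'.
$$

So $Y_i$ reaches $2\log W$ within time $2e^{-M'/2}$. Choose $M'$ so that this time is less than $1/C_M$. The other coordinates then remain below $M$, and the orbit enters $\mathcal R_M$. This is a contradiction. ∎

### e. Convergence on the full graph

We now fix the constants in order. The field $\Phi$ is bounded on $\|\zeta\|\le R$ uniformly in $W$, and $C_1$ is independent of $W$. We can therefore choose $\chi_0$, independently of $W$, so small that (S2) for $\zeta^n$ and Proposition 3 imply (S14) for $Y(T)$, with $m_1=\chi_0m_0/2$, once $n$ is large. We next choose $W$ large, and finally $n$ large.

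**Proposition 5** (Convergence). *If $\zeta^n$ satisfies (S2) with tip $i$, then the solution of (S5) converges to a stationary state. The Jacobian there has only eigenvalues with negative real part on mass-conserving perturbations. At every vertex, the limit is within $o(1)$ of the corresponding chamber value of $(\bar U(Y^{(i)}),Y^{(i)})$.*

*Proof.* At $Y^{(i)}$ we have $F'=\operatorname{diag}(\bar U)(G'-I)$. Since $\|G'\|\le1/2$, this matrix generates a strict contraction in the maximum norm. By Proposition 4, the compact set (S14) lies in the basin of this stable point. Equation (S7) then shows that $Y(t)$ is within $o(1)$ of $Y^{(i)}$ for all sufficiently large $t$. We restrict attention to such times.

Let $(\phi,\psi)$ solve the variational equation of (S5) along the orbit, with $\sum_s\phi_s=0$. Write $\bar\phi,\bar\psi$ for the chamber averages and $\tilde\phi,\tilde\psi$ for the deviations from them. Put $S=\bar\phi-\bar U'(Y)\bar\psi$, which has mean zero, and

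$$
E_1=\|\bar\psi\|,\quad E_2=\|S\|_Y,\quad E_3=\|\tilde\phi\|,\quad E_4=\|\tilde\psi\|,\quad E=\sum_{l=1}^4E_l .
$$

For $s$ in clique $j$, differentiating (S5) and using Proposition 2 gives

$$
\dot\psi_s=-nn_j\Lambda^{-2}\tilde\psi_s+O(nE),\qquad \omega\dot\phi_s=-nn_j(\tilde\phi_s-U_j\tilde\psi_s)+O(nE).
$$

For the averages, the internal fluxes cancel exactly. Differentiating the identity $\mathcal Q(Y)\bar U(Y)=0$ and using (S7), we obtain

$$
\begin{aligned}
\dot{\bar\phi}&=-\Lambda\mathcal QS+O(E_1)+O\big(\Lambda(E_3+E_4+E/n)\big),\\
\dot{\bar\psi}&=[F'(Y^{(i)})+o(1)]\,\bar\psi+O(E_2+E_3+E_4).
\end{aligned}
$$

Together with (S8), these relations yield the following bounds on upper derivatives:

$$
\begin{aligned}
\dot E_1&\le-cE_1+C(E_2+E_3+E_4),\\
\dot E_2&\le-c\Lambda E_2+CE_1+C\Lambda(E_3+E_4),\\
\dot E_3&\le-cn^2E_3+Cn^2E_4+CnE,\\
\dot E_4&\le-cn^2\Lambda^{-2}E_4+CnE .
\end{aligned}
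$$

Consider

$$
\mathcal V=E_1+\Lambda^{-1/2}E_2+n^{-7/4}E_3+n^{-3/2}E_4 .
$$

In $\dot{\mathcal V}$, the negative coefficients of $E_1,\dots,E_4$ have orders $1$, $\Lambda^{1/2}$, $n^{1/4}$ and $n^{1/2}\Lambda^{-2}$. The positive ones have orders at most $\Lambda^{-1/2}$, $1$, $\Lambda^{1/2}$ and $n^{1/4}$. Hence $\dot{\mathcal V}\le-c\mathcal V$ for large $n$.

The velocity $(\dot u,\dot y)$ solves the variational equation. It therefore decays exponentially, and the orbit converges. The limit satisfies the same bounds as the orbit, so the same estimate along the constant orbit at the limit proves the assertion on eigenvalues. ∎

## Supplement C: Proof of Theorem 1

Apply Proposition 1 with $\eta/10$ in place of $\eta$. Choose $\chi_0$, $W$ and $n$ in the order given in Sec. B e, and choose $\varepsilon_0$ last. We take the event in Theorem 1 to be that $\zeta^n$ satisfies (S2). Note that $d<\eta$ for large $n$.

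### a. Return to discrete time

Fix $n$. The update (S4) has the form $x\mapsto x+h\mathbf F_\varepsilon(x)$, where $\mathbf F_\varepsilon$ tends locally in $C^1$ to the vector field of (S5).

Take $(\theta,k,\xi)$ satisfying (S2). By Proposition 5, the orbit of (S5) converges to an exponentially stable point. For small $\varepsilon$, the update is a contraction of a small ball about this point, in an adapted norm on $\{\sum_su_s=n\}$. By convergence of Euler's method on finite time intervals, the discrete orbit enters this ball. It thus converges to a linearly stable fixed point, which tends to that of (S5) as $\varepsilon\to0$.

The argument applies uniformly to nearby $(\theta,k,\xi)$. The set of all such triples is compact, so one $\varepsilon_0$ suffices. Together with the last assertion of Proposition 4, this proves part 1.

### b. A nearby exact equilibrium

By detailed balance, the stationary density of $\pi[Z]$ is proportional to $e^{y_s}N_s$. By Eq. (3), we therefore obtain an exact Nash equilibrium, with $y=2\gamma Z^*_{\hat\mu}$, from any solution of

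$$
y_s=g(u_s)+\frac{2\gamma}{1-\gamma}\log N_s,\qquad u_s=\frac{n\,e^{y_s}N_s}{\sum_{s'}e^{y_{s'}}N_{s'}}. \tag{S15}
$$

At $\varepsilon=0$, the fixed point of $G$ near $Y^{(i)}$, extended as a constant on each clique, solves (S15). The Jacobian of the equation for $y$ acts as $I-G'$ on vectors that are constant on cliques. On vectors supported in clique $j$ with zero sum, it acts as multiplication by $1-\bar U_jg'(\bar U_j)$. Both are invertible by Proposition 4.

The implicit function theorem gives a solution within $O(\varepsilon)$ for fixed $n$, uniformly in $k$. Proposition 5 now yields part 2.

### c. Distribution of the efficiency

For a stationary pair,

$$
\mathcal J[\pi;\mu]=\frac1{1-\gamma}\sum_s\mu(s)\Big[Af(\rho u_s)-\frac1\beta D_{\rm KL}\big(\pi(\cdot|s)\,\|\,p(\cdot|s)\big)\Big].
$$

In particular, $\mathcal J^*\le Af_*/(1-\gamma)$. For fixed $n$ and bounded $Z$, the control cost of $\pi[Z]$ is $O(\varepsilon)$.

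Let $Z$ equal a large constant on a set of $\lfloor n\rho/x_*\rfloor$ vertices and zero elsewhere. The stationary density of $\pi[Z]$ is nearly uniform on that set, where $\rho u_s$ is close to $x_*$. Hence $(1-\gamma)\mathcal J^*/(Af_*)$ is arbitrarily close to $1$ when $n$ is large and $\varepsilon$ is then small.

In the limit state, almost all agents occupy tip $i$, where $\rho u_s$ is close to $x_*/(2w_i)$. By (S1), our choices can therefore be made so that the efficiency is within $\eta/10$ of $e_i$.

Finally, $\zeta^n$ converges in distribution to a standard Gaussian by the central limit theorem. Weak convergence to a distribution with a density is uniform over convex Borel sets [15]. For each tip and each $(\theta,k)$, condition (S2) defines a convex set of $\zeta$. The probabilities of selecting the individual tips thus converge to those of Proposition 1, uniformly on $\Omega$. This gives the probability bound and part 3. ∎
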